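# Crossvalidation inside the resampling subject bootstrap for varying-coefficient models

Claude

*Autonomous unpublished manuscript*

## Summary

We determine what leave-one-subject-out crossvalidation selects when it is repeated on a bootstrap sample of subjects. The setting is least squares basis estimation of a varying-coefficient model from $n$ subjects, each measured a bounded number of times at random. The errors have constant variance, bounded moments of all orders and arbitrary intrasubject correlation. Candidate dimensions extend to $n^{\lambda}$, where $2/(4s+1)<\lambda<1$ and $s>1/2$ is the smoothness of the coefficients.

Duplicated subjects cancel the complexity penalty of crossvalidation at first order. When all measurements have equal weight, the second-order term also cancels, and the selected dimension is $n^{\min(\lambda,4/5)+o_p(1)}$. This exponent does not involve $s$. When the weights remain unequal, the second-order term rewards complexity and the dimension is $n^{\lambda+o_p(1)}$. For nested bases with a common dimension, we obtain an arcsine limit law over moderate search ranges. We also show that deleting a subject together with half of its duplicates restores the first-order behaviour of ordinary crossvalidation.

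*Some key words:* Arcsine law; Basis function; Crossvalidation; Longitudinal data; Minimal penalty; Resampling subject bootstrap; Varying-coefficient model.

## 1. Introduction

Two devices allow longitudinal data to be analysed without a model for the intrasubject correlation. One is crossvalidation that deletes whole subjects (Rice & Silverman, 1991), and the other is a bootstrap that resamples whole subjects (Hoover et al., 1998). Huang et al. (2002) used both for the varying-coefficient model

$$Y_{ij}=X_i^{\mathrm T}(t_{ij})\beta(t_{ij})+\varepsilon_{ij}\qquad(i=1,\ldots,n;\ j=1,\ldots,n_i),\tag{1·1}$$

in which subject $i$ is seen at times $t_{ij}$ and $\beta=(\beta_0,\ldots,\beta_k)^{\mathrm T}$ is a vector of unknown functions. They expanded each $\beta_l$ in a basis, chose the numbers of basis functions by crossvalidation, and based inference on the bootstrap. In their § 4·3 they kept the basis fixed across replications to save computation, and remarked that it could be allowed to change. The natural way to let it change is to repeat the crossvalidation, as is usual when model selection is bootstrapped (Efron, 2014). We ask which dimension is then selected.

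On the original sample, crossvalidation estimates the squared error loss to first order; see Li (1987) for independent data and Xu & Huang (2012) for clustered data. On bootstrap samples, selection rules are known to favour complex models. Steck & Jaakkola (2004) derived a leading-order bias correction for likelihood scores of graphical models, and Binder & Schumacher (2008) and Janitza et al. (2016) documented the effect in regression. Cai et al. (2023) keep all copies of an observation together when bootstrapping a crossvalidated error. El Karoui & Purdom (2018) studied the effect of duplicates on bootstrap variances in a single large linear model. To our knowledge, neither the order nor the distribution of the reselected dimension in nonparametric regression has been found, even for independent observations.

Under the assumptions of § 3·1, which include bounded $n_i$, constant error variance and a sufficiently wide search, resampling places crossvalidation exactly at the minimal penalty of Birgé & Massart (2007). First-order theory then says nothing about the outcome, so we expand the score to third order. The answer depends on the choice between the two weighting schemes of Huang et al. (2002).

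If measurements are weighted equally, a cubic penalty survives and stops the search at dimension $n^{4/5+o_p(1)}$. If subjects are weighted equally and the $n_i$ remain unbalanced, a negative quadratic term appears and no such barrier exists. For nested bases with a common dimension, and search ranges too short for these terms to matter, the selected fraction of the range has the arcsine distribution. The link between order selection and random walks goes back at least to Woodroofe (1982), whose walk has a drift that keeps the overfitting bounded. Here the drift vanishes.

Section 2 defines the procedure, and § 3 gives the expansion and the limit theorems. Section 4 gives a corrected score and the consequences for bootstrap errors and tests. All proofs are in the Appendix.

## 2. Selection method

### 2·1. *Basis estimators*

For each integer $J\geqslant J_0$, let $\mathbb G_J$ be a $J$-dimensional space of functions on $[0,1]$. Write $K=(K_0,\ldots,K_k)$, $|K|=\sum_lK_l$ and $N=\sum_in_i$. We abbreviate the vector $(J,\ldots,J)$ to $J$. For nonnegative multiplicities $c=(c_1,\ldots,c_n)$, let $\hat\beta_K(\cdot\,;c)$ minimise

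$$\sum_{i=1}^nc_iw_i\sum_{j=1}^{n_i}\{Y_{ij}-X_i^{\mathrm T}(t_{ij})g(t_{ij})\}^2$$

over $g\in\mathbb G_{K_0}\times\cdots\times\mathbb G_{K_k}$, where the weights satisfy $\sum_in_iw_i=1$. Put

$$\nu_i=Nw_i,\qquad\bar\nu=\sum_in_iw_i\nu_i,\qquad v_n=\sum_in_iw_i(\nu_i-\bar\nu)^2 .$$

For $w_i=1/N$ we have $\bar\nu=1$ and $v_n=0$. For $w_i=1/(nn_i)$, $v_n$ is the empirical variance of the numbers $N/(nn_i)$.

### 2·2. *Crossvalidation in a bootstrap sample*

Draw $n$ subjects with replacement, each keeping its weight. Let $\omega_i$ be the number of times subject $i$ is drawn, and let $1_i$ be the $i$th unit vector. Deleting the drawn subjects one at a time gives

$$\mathrm{CV}^*(K)=\sum_{i:\,\omega_i\geqslant1}\omega_iw_i\sum_{j=1}^{n_i}\{Y_{ij}-X_i^{\mathrm T}(t_{ij})\hat\beta_K(t_{ij};\omega-1_i)\}^2 .\tag{2·1}$$

The score is taken to be infinite if a fit is not unique. Let $\hat K^*$ be any minimiser over a candidate set $\mathcal K_n$, and let $\hat\beta^*=\hat\beta_{\hat K^*}(\cdot\,;\omega)$. Setting $\omega_i\equiv1$ gives the ordinary score $\mathrm{CV}(K)$, its minimiser $\hat K$ and the estimator $\hat\beta$. When only common dimensions are considered, we write $\hat J^*$ and $\hat J$.

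Probabilities refer to the data and the resampling jointly unless stated otherwise.

## 3. Statistical properties

### 3·1. *Assumptions and notation*

The following assumptions are in force throughout. The coefficients may depend on $n$, provided that the constants do not.

*Assumption* 1. The $n_i$ are nonrandom and bounded. The $w_i$ are nonrandom, and the $nw_i$ are bounded away from zero and infinity. The $t_{ij}$ are independent, with a common density bounded away from zero and infinity on $[0,1]$. The $X_i$ are independent copies of a uniformly bounded process $X$ and are independent of the times. The eigenvalues of $E\{X(t)X^{\mathrm T}(t)\}$ are uniformly bounded away from zero.

*Assumption* 2. Subjects are independent. Given the collection $\mathcal X$ of times and covariate processes, each $\varepsilon_{ij}$ has mean zero and variance $\sigma^2>0$. For every $q$ there is a constant $M_q$ with $E(|\varepsilon_{ij}|^q\mid\mathcal X)\leqslant M_q$.

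*Assumption* 3. There are constants $M$ and $s>1/2$ such that, for all $J$ and $l$,

$$\|g\|_\infty\leqslant MJ^{1/2}\|g\|_{L_2}\quad(g\in\mathbb G_J),\qquad\inf_{g\in\mathbb G_J}\|\beta_l-g\|_\infty\leqslant MJ^{-s}.$$

*Assumption* 4. The set $\mathcal K_n\subset\{J_0,\ldots,L_n\}^{k+1}$ contains every common dimension $J_0,\ldots,L_n$, and $\log L_n/\log n\to\lambda$, where $2/(4s+1)<\lambda<1$.

For suitably smooth coefficients, Assumption 3 covers splines with bounded mesh ratio and, in the periodic case, the Fourier basis. For $s=2$, Assumption 4 asks that the search go beyond $n^{2/9}$, slightly further than the usual order $n^{1/5}$.

Let $Z=(X(T),T)$, where $T$ is a generic observation time, let $Z'$ be an independent copy, and put $Z_{ij}=(X_i(t_{ij}),t_{ij})$. For a vector of functions $g$, write $\|g\|^2=E\{X^{\mathrm T}(T)g(T)\}^2$. Let $b_K(z)$ be a vector of basis functions, orthonormal under the law of $Z$, for the space

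$$\mathbb V_K=\{x^{\mathrm T}g(t):g_l\in\mathbb G_{K_l}\}.$$

With $\pi_K(z,z')=b_K^{\mathrm T}(z)b_K(z')$, define

$$\begin{aligned}m_2(K)&=E\{\pi_K^2(Z,Z)\},\\ m_3(K)&=7E\{\pi_K^3(Z,Z)\}-4E\{\pi_K(Z,Z)\pi_K^2(Z,Z')\pi_K(Z',Z')\}-2E\{\pi_K^4(Z,Z')\}.\end{aligned}$$

Throughout, $p=|K|$, $h=p/n$, and $C$ is a generic constant. Assumptions 1 and 3 give $\pi_K(Z,Z)\leqslant Cp$, and this variable has mean $p$. The Cauchy–Schwarz inequality and the identity $E\{\pi_K^2(z,Z')\}=\pi_K(z,z)$ show that the three expectations in $m_3$ are in nonincreasing order. Hence

$$p^2\leqslant m_2(K)\leqslant Cp^2,\qquad p^3\leqslant m_3(K)\leqslant Cp^3 .\tag{3·1}$$

We write $x\prec y$, or $x=O_\prec(y)$, if $\mathrm{pr}(|x|>n^\eta y)=O(n^{-D})$ for all $\eta,D>0$, uniformly in any indices. Such bounds hold simultaneously over polynomially many indices, and in particular over $\mathcal K_n$.

### 3·2. *Expansion of the score*

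Subtracting a term that is free of $K$, put

$$\Psi(K)=N\Big\{\mathrm{CV}^*(K)-\sum_i\omega_iw_i\sum_j\varepsilon_{ij}^2\Big\},\tag{3·2}$$

and define

$$Q(K)=N\sum_{i\ne i'}\omega_i\omega_{i'}w_iw_{i'}\sum_{j,j'}\varepsilon_{ij}\varepsilon_{i'j'}\pi_K(Z_{ij},Z_{i'j'}).$$

**Theorem 1.** *Under Assumptions 1–4, $Q(K)\prec p^{1/2}$, and there are variables $B(K)\geqslant0$ with $B(K)\prec1+n(\min_lK_l)^{-2s}$ such that*

$$\Psi(K)=B(K)-Q(K)-4\sigma^2v_n\frac{m_2(K)}N+O_\prec(1+n^{1/2}h+nh^{5/2}).\tag{3·3}$$

*If $w_i\equiv1/N$, then*

$$\Psi(K)=B(K)-Q(K)+\sigma^2\frac{m_3(K)}{N^2}+O_\prec(1+n^{1/2}h+nh^{7/2}).\tag{3·4}$$

*Remark* 1. On this scale ordinary crossvalidation has the penalty $\sigma^2\bar\nu p$. Fitting noise lowers the residual sum of squares by that amount, and deletion adds back twice as much. Resampling doubles the first quantity, because $E(\omega_i^2)\to2$, and leaves the second unchanged. The terms that remain have signs that depend on neither the basis nor the intrasubject correlation.

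### 3·3. *The selected dimension*

The next theorem allows a different dimension for each coefficient. Its exponents also apply to spaces that are not nested, such as splines with equally spaced knots.

**Theorem 2.** *Suppose that Assumptions 1–4 hold.*

(a) *If $w_i\equiv1/N$, then $\log|\hat K^*|/\log n\to\min(\lambda,4/5)$ in probability.*

(b) *If $\liminf v_n>0$, then $\log|\hat K^*|/\log n\to\lambda$ in probability. If in addition $\lambda>2/3$ and the $\mathbb G_J$ are nested, then $\hat K_l^*/L_n\to1$ in probability for every $l$.*

For nested spaces there are limit laws. Let $W$ be a standard Brownian motion.

**Theorem 3.** *Suppose that Assumptions 1–4 hold, the $\mathbb G_J$ are nested, and $\mathcal K_n$ consists of the common dimensions.*

(a) *If $L_n=o(n^{2/3})$, or if $w_i\equiv1/N$ and $L_n=o(n^{4/5})$, then*

$$\mathrm{pr}(\hat J^*\leqslant xL_n)\to\frac2\pi\arcsin x^{1/2}\qquad(0\leqslant x\leqslant1).$$

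(b) *If $w_i\equiv1/N$, $L_n/n^{4/5}\to\infty$ and $m_3(J)/J^3\to\kappa$ as $J\to\infty$, then, in distribution,*

$$\frac{\hat J^*}{N^{4/5}}\to\Big\{\frac{8(k+1)}{\kappa^2}\Big\}^{1/5}\mathop{\arg\max}_{x\geqslant0}\{W(x)-x^3\}.$$

*Remark* 2. Take the Fourier basis, uniform times and time-invariant covariates, and let $\tilde X=\{E(XX^{\mathrm T})\}^{-1/2}X$. Then $\pi_J(Z,Z')=\tilde X^{\mathrm T}\tilde X'D_J(T,T')$, where $D_J$ is the Fourier projection kernel. It satisfies $D_J(t,t)=J+O(1)$, $E(D_J^2)=J$ and $E(D_J^4)\sim2J^3/3$. Therefore

$$\kappa=7E|\tilde X|^6-4E\{|\tilde X|^2|\tilde X'|^2(\tilde X^{\mathrm T}\tilde X')^2\}-\tfrac43E\{(\tilde X^{\mathrm T}\tilde X')^4\}.$$

For a mean curve alone, $\kappa=5/3$ and the multiplier in (b) is $(72/25)^{1/5}$. The limit then involves neither the curve, nor $\sigma^2$, nor the correlation.

*Remark* 3. For spaces that are not nested we determine only the exponent. The constant variance in Assumption 2 is used in the second-order cancellation, and we make no claim without it.

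## 4. Consequences for bootstrap inference

### 4·1. *A corrected score*

For fixed $0\leqslant\theta\leqslant1$, modify (2·1) by giving subject $i$ the multiplicity $(1-\theta)(\omega_i-1)$ in the fit that predicts it. Thus $\theta=0$ is the naive rule and $\theta=1$ removes every copy. Let $\hat K_\theta^*$ minimise this score. Centre and scale it as in (3·2) to obtain $\Psi_\theta$, and let $\Psi^\circ$ be the corresponding quantity for the original sample. Put

$$d_K=\inf\{\|\beta-g\|:g_l\in\mathbb G_{K_l}\},\qquad u_K=Nd_K^2+\sigma^2\bar\nu p .$$

Here $u_K/N$ is the first-order squared error of the original fit with dimensions $K$.

**Theorem 4.** *Under Assumptions 1–4, with $\epsilon_K=u_K^{1/2}+h^{1/2}u_K$,*

$$\Psi_\theta(K)=Nd_K^2+2\theta\sigma^2\bar\nu p+O_\prec(\epsilon_K),\qquad\Psi^\circ(K)=u_K+O_\prec(\epsilon_K).$$

*Suppose also that $\min_Ku_K\geqslant n^\eta$ for some $\eta>0$. Then $u_K/\min_{K'}u_{K'}\to1$ in probability, both at $K=\hat K^*_{1/2}$ and at $K=\hat K$. If, further, $\beta$ is fixed, only common dimensions are searched and $J^{2r}d_J^2$ has a finite positive limit, then*

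$$\hat J_\theta^*/\hat J\to(2\theta)^{-1/(2r+1)}\qquad(0<\theta\leqslant1)$$

*in probability.*

Removing every copy therefore doubles the penalty. Within this family, only the removal of half of the duplicates reproduces the original criterion.

### 4·2. *Estimation error and hypothesis testing*

The bootstrap uses $\hat\beta^*-\hat\beta$ to imitate $\hat\beta-\beta$. With naive reselection, the two have different orders.

**Corollary 1.** *Under the conditions of either part of Theorem 2,*

$$\|\hat\beta^*-\hat\beta\|^2=\{2+o_p(1)\}\sigma^2\bar\nu|\hat K^*|/N,\qquad\|\hat\beta-\beta\|^2=O_p(n^{-2s/(2s+1)}).$$

For example, if $s=2$, $w_i\equiv1/N$ and $\lambda\geqslant4/5$, the bootstrap reports a squared error of $n^{-1/5+o_p(1)}$ when the actual one is $O_p(n^{-4/5})$.

Now consider the test of Huang et al. (2002) for the hypothesis that $\beta_1,\ldots,\beta_k$ are constant, where $k\geqslant1$. Its statistic is $T_n=(\mathrm{RSS}_0-\mathrm{RSS}_1)/\mathrm{RSS}_1$, formed from the weighted residual sums of squares of the null and full fits, here at dimension $\hat J$. Pseudo-responses are the null fitted values plus the full residuals. Let $T_n^*$ be computed from a bootstrap sample of these, at the dimension chosen by applying (2·1) to that sample. Put $\delta_n=\max_{l\geqslant1}\inf_c\|\beta_l-c\|_{L_2}$.

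**Corollary 2.** *Suppose that Assumptions 1–4 hold with $w_i\equiv1/N$, the $\mathbb G_J$ are nested and contain the constants, and only common dimensions are searched. Let $\alpha_0=\min(\lambda,4/5)$ exceed $2/(2s+1)$. If $\delta_n^2\leqslant n^{\alpha_0-1-\eta}$ for some $\eta>0$, then the $p$-value $\mathrm{pr}(T_n^*\geqslant T_n\mid\text{data})$ tends to one in probability.*

Under these conditions with $\lambda\geqslant4/5$, the test has limiting power zero even at distance $n^{-1/10-\eta}$ from the hypothesis. This does not concern the fixed-basis implementation that Huang et al. (2002) actually used.

## Appendix

### *Proofs*

*Preliminaries.* From now on $i,j$ index subjects and $a,c$ index visits. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. For random variables, $\|\cdot\|_q$ is the $L_q$ norm. An event has overwhelming probability if its complement has probability $O(n^{-D})$ for every $D$. By Assumption 4, $h$ is bounded by a negative power of $n$.

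Write $b_{ia}=b_K(Z_{ia})$, and let $U_i$ have rows $w_i^{1/2}b_{ia}^{\mathrm T}$. Let $e_i=\nu_i^{1/2}\varepsilon_i$ and $y_i=\nu_i^{1/2}Y_i$ be the scaled error and response vectors, stacked as $e$ and $y$. Define

$$A_i=U_i^{\mathrm T}U_i,\qquad\xi_i=U_i^{\mathrm T}e_i,\qquad V_i=\mathrm{cov}(e_i\mid\mathcal X),\qquad\bar A=\sum_iA_i,$$

$$A=\sum_i\omega_iA_i,\qquad S=\sum_i\omega_i\xi_i,\qquad R=A^{-1},\qquad G_{ij}=U_iRU_j^{\mathrm T}.$$

Then $Q=|S|^2-\sum_i\omega_i^2|\xi_i|^2$, and

$$E(A_i)=n_iw_iI,\qquad\mathrm{tr}\,A_i\leqslant Ch.\tag{A·1}$$

We set $R=0$ when $A$ has an eigenvalue below $1/2$. Every variable whose expectation we take then has moments that grow at most polynomially in $n$. Consequently our $\prec$ bounds pass to moments. Also, identities that hold with overwhelming probability hold in expectation up to terms $O(n^{-D})$, which we suppress.

Given the covariate processes, all the $b_{ia}$ are independent. Their conditional second-moment matrices are at most $CI$, because

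$$\int\{X_i^{\mathrm T}(t)g(t)\}^2dt\leqslant C\sum_l\|g_l\|_{L_2}^2\leqslant C\|g\|^2 .$$

Thus, for a nonrandom matrix $M$,

$$E\{(b_{ia}^{\mathrm T}Mb_{ic})^2\}\leqslant C\|M\|_F^2\qquad(a\ne c),\tag{A·2}$$

also when the two vectors belong to different $K$.

We use two standard inequalities. The first is the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). For independent centred matrices $F_i$ of polynomial size with $\|F_i\|\leqslant L$, it gives

$$\Big\|\sum F_i\Big\|\prec L+\Big\|\sum E(F_iF_i^{\mathrm T})\Big\|^{1/2}+\Big\|\sum E(F_i^{\mathrm T}F_i)\Big\|^{1/2}.$$

Hence, for scalars $c_i\prec1$ that are independent of the data,

$$\Big\|\sum_ic_iA_i-\sum_ic_in_iw_iI\Big\|\prec h^{1/2}.\tag{A·3}$$

The second is the bound $\|\sum D_i\|_q^2\leqslant C_q\sum\|D_i\|_q^2$ for martingale differences and $q\geqslant2$, which follows from Burkholder (1973). Let the vector $f$ and the matrix $M$ be functions of $(\mathcal X,\omega)$, and let $M$ have zero diagonal blocks. One application of the bound, and then two, give conditionally on $(\mathcal X,\omega)$

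$$\|f^{\mathrm T}e\|_q\leqslant C_q|f|,\qquad\|e^{\mathrm T}Me\|_q\leqslant C_q\|M\|_F.\tag{A·4}$$

Continue the bootstrap draws indefinitely, and let $\omega^{[m]}$ be the counts after $m$ draws. If $n'$ is an independent Poisson variable with mean $n$, then $\tilde\omega=\omega^{[n']}$ has independent Poisson entries with mean one. Consider $|m-n|\leqslant n^{1/2}\log n$. With overwhelming probability, $n'$ lies in this range and all the counts are at most $\log n$. For bounded nonrandom $c_i$,

$$\sum_ic_in_iw_i(\omega_i-1)\prec n^{-1/2},\qquad\sum_ic_in_iw_i(\omega_i^2-2)\prec n^{-1/2}.\tag{A·5}$$

This holds for $\tilde\omega$ by independence. It transfers to $\omega^{[m]}$ because $\sum_i|\omega_i^{[m]}-\tilde\omega_i|=|m-n'|\prec n^{1/2}$.

Call a multiplicity vector regular if it is independent of the data, $\max_i\omega_i\prec1$ and $\|A-I\|\prec h^{1/2}$. By (A·3) and (A·5), the vectors $(1,\ldots,1)$, $\tilde\omega$ and these $\omega^{[m]}$ are regular. By (A·1), they remain regular when one or two entries are changed by $O(\log n)$. Moreover, $\|\sum\omega_i^2A_i\|\leqslant C$ with overwhelming probability.

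*Proof of Theorem* 1. The deletion formula for least squares gives $N\,\mathrm{CV}^*=|\mathcal Ly|^2$ with overwhelming probability, where

$$(\mathcal Ly)_i=\omega_i^{1/2}(I-G_{ii})^{-1}\Big(y_i-\sum_j\omega_jG_{ij}y_j\Big).$$

The matrix $\mathcal L$ depends only on $(\mathcal X,\omega)$, has norm $O_\prec(1)$ and annihilates responses generated by $\mathbb V_K$. Hence $\mathcal Ly=\mathcal Le+\mathcal Ld$, where $d$ is a scaled approximation error with $|d|^2\leqslant Cn(\min_lK_l)^{-2s}$.

By (A·4), $e^{\mathrm T}\mathcal L^{\mathrm T}\mathcal Ld\prec|\mathcal Ld|$. The negative part of $|\mathcal Ly|^2-|\mathcal Le|^2$ is therefore $O_\prec(1)$. Its positive part, which we take as $B(K)$, is $O_\prec(1+|d|^2)$.

Next, $Q=e^{\mathrm T}M_Ke$, where $M_K$ is obtained from $(\omega_i\omega_jU_iU_j^{\mathrm T})_{i,j}$ by deleting the diagonal blocks. Before deletion, this matrix has rank at most $p$ and norm $\|\sum\omega_i^2A_i\|$. Thus, with overwhelming probability,

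$$\|M_K\|\leqslant C,\qquad\|M_K\|_F^2\leqslant Cp,\tag{A·6}$$

and $Q\prec p^{1/2}$. It remains to study

$$\Xi(\omega)=|\mathcal Le|^2-\sum_i\omega_i|e_i|^2+Q,$$

which is done in three lemmas.

**Lemma A1.** *We have $\Xi(\omega^{[n]})-E\{\Xi(\tilde\omega)\}\prec n^{1/2}h$.*

*Proof.* With $r_i=e_i-U_iRS$ and $\Lambda_i=(I-G_{ii})^{-2}-I$,

$$\Xi=\sum_i\omega_ir_i^{\mathrm T}\Lambda_ir_i-S^{\mathrm T}(R-I)S-\sum_i\omega_i^2|\xi_i|^2 .\tag{A·7}$$

We claim that adding one copy of subject $j$ to a regular vector changes $\Xi$ by $O_\prec(h)$. Mark the new quantities by primes. The linear maps $e\mapsto r$ and $e\mapsto S$ have norms $O_\prec(1)$. In particular $r_i\prec1$ and $z=(I+G_{jj})^{-1}r_j\prec1$. We also have $\|\Lambda_i\|\leqslant Ch$ and

$$r_i'-r_i=-G_{ij}z,\qquad G_{ii}'-G_{ii}=-G_{ij}(I+G_{jj})^{-1}G_{ji},$$

$$\sum_i\omega_i\|G_{ij}\|_F^2=\mathrm{tr}\,G_{jj}\leqslant Ch.$$

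The first term of (A·7) changes by

$$r_j'^{\mathrm T}\Lambda_j'r_j'+\sum_i\omega_i\{r_i'^{\mathrm T}(\Lambda_i'-\Lambda_i)r_i'+z^{\mathrm T}G_{ji}\Lambda_iG_{ij}z\}-2z^{\mathrm T}\sum_i\omega_iG_{ji}\Lambda_ir_i .$$

Since $\|\Lambda_i'-\Lambda_i\|\leqslant C\|G_{ij}\|_F^2$, the first two parts are $O_\prec(h)$. The last sum is linear in $e$ with coefficient norm $O_\prec(h^{3/2})$, so it is $O_\prec(h^{3/2})$ by (A·4).

The quantity $S^{\mathrm T}(R-I)S$ changes by

$$e_j^{\mathrm T}U_j(R'-I)(2S+\xi_j)-(U_jRS)^{\mathrm T}(I+G_{jj})^{-1}U_jRS .$$

By (A·4), $U_j(R'-I)(2S+\xi_j)\prec h$ and $U_jRS\prec h^{1/2}$. The final sum in (A·7) changes by $(2\omega_j+1)|\xi_j|^2\prec h$. This proves the claim.

Summing over the draws between $n$ and $n'$ gives $\Xi(\omega^{[n]})-\Xi(\tilde\omega)\prec n^{1/2}h$.

Now $\Xi(\tilde\omega)$ is a function of $n$ independent units, each consisting of a subject and its multiplicity. Let $\Xi_j$ be its value when $\tilde\omega_j$ is set to zero. Then $\Xi_j$ does not involve unit $j$, and the claim gives $\|\Xi-\Xi_j\|_q\prec h$. The $j$th difference of the Doob martingale of $\Xi$ has $L_q$ norm at most $2\|\Xi-\Xi_j\|_q$. The martingale bound completes the proof.

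In the next two lemmas, $\omega$ denotes the Poisson vector. We use the identity $E\{\omega_if(\omega)\}=E\{f(\omega+1_i)\}$ (Chen, 1975) and the notation

$$[i_1\cdots i_m]=\mathrm{tr}(RA_{i_1}\cdots RA_{i_m}).$$

Thus $[ij]=\|G_{ij}\|_F^2$ and $\sum_i[ij]\prec h$.

**Lemma A2.** *We have $E(\Xi)=\sigma^2F+O_\prec(n^{1/2}h)$, where*

$$F=\sum_{i,j}\nu_jE\{(\omega_j^2-2\omega_i\omega_j)[ij]\}.$$

*Proof.* The Poisson identity undoes the deletion in (2·1), so $E|\mathcal Le|^2=\sum_iE|e_i-U_iRS|^2$. Since $E(Q)=0$, it follows that

$$E(\Xi)=\sum_jE\,\mathrm{tr}(P_jV_j),\qquad P_j=\omega_j^2U_jR\bar ARU_j^{\mathrm T}-2\omega_jG_{jj}.$$

The diagonal of $V_j$ is $\sigma^2\nu_jI$. Because $\mathrm{tr}\,G_{jj}=\sum_i\omega_i[ij]$, the diagonals contribute $\sigma^2F$.

For the off-diagonal entries, let $R_-$ be $R$ computed with $\omega_j=0$, and put

$$G=U_jR_-U_j^{\mathrm T},\qquad H=U_jR_-(\bar A-A_j)R_-U_j^{\mathrm T}.$$

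In each case the matrix between $U_j$ and $U_j^{\mathrm T}$ is independent of subject $j$ and is within $O_\prec(h^{1/2})$ of $I$. By (A·2), the off-diagonal entries of $G$ and $H$ have $L_2$ norms $O_\prec(p^{1/2}/n)$. Those of $G-U_jU_j^{\mathrm T}$ and $H-U_jU_j^{\mathrm T}$ have $L_2$ norms $O_\prec\{(ph)^{1/2}/n\}$.

Since $U_jR=(I+\omega_jG)^{-1}U_jR_-$,

$$\begin{aligned}P_j&=\omega_j^2(I+\omega_jG)^{-1}(H+G^2)(I+\omega_jG)^{-1}-2\omega_jG(I+\omega_jG)^{-1}\\&=\omega_j^2H-2\omega_jG+\psi(G,H).\end{aligned}$$

Here $\psi$ is a power series whose terms have degree at least two. It maps diagonal pairs to diagonal matrices, and it has Lipschitz constant $O_\prec(h)$ on matrices of norm $O_\prec(h)$. Therefore the off-diagonal entries of

$$P_j-(\omega_j^2-2\omega_j)U_jU_j^{\mathrm T}$$

have $L_1$ norms $O_\prec\{(ph)^{1/2}/n\}$. The factor $\omega_j^2-2\omega_j$ has mean zero and is independent of $\mathcal X$, and $V_j$ is bounded. Summation over $j$ gives the error $(ph)^{1/2}=n^{1/2}h$.

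**Lemma A3.** *We have*

$$F=-4v_nm_2(K)/N+O_\prec(n^{1/2}h+nh^{5/2}).$$

*If $w_i\equiv1/N$, then*

$$F=m_3(K)/N^2+O_\prec(n^{1/2}h+nh^{7/2}).$$

*Proof.* Let $\phi(x,x')$ be the value of $[ij]$ after adding $x$ copies of subject $i$ and $x'$ copies of subject $j$. The Poisson identity gives

$$E\{(\omega_j^2-2\omega_i\omega_j)[ij]\}=E\{\phi(0,2)+\phi(0,1)-2\phi(1,1)-2\cdot1_{\{i=j\}}\phi(0,1)\}.$$

A bracket of length $m+2$ containing both $i$ and $j$ is the trace of a product of blocks that includes $G_{ij}$ and $G_{ji}$. Its absolute value is therefore at most $(Ch)^m[ij]$. For bounded $x,x'$, the Neumann series for $(A+xA_i+x'A_j)^{-1}$ yields

$$\begin{aligned}\phi(x,x')={}&[ij]-2x[iij]-2x'[ijj]+3x^2[iiij]+3x'^2[ijjj]\\&+xx'(4[iijj]+2[ijij])+O(h^3[ij]),\end{aligned}$$

also when $i=j$. Consequently

$$\begin{aligned}F={}&E\sum_{i,j}\nu_j(4[iij]-2[ijj]-6[iiij]+9[ijjj]-8[iijj]-4[ijij])\\&-E\sum_j\nu_j(2[jj]-4[jjj])+O_\prec(nh^4).\end{aligned}\tag{A·8}$$

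Apply the same identity and expansion to $[jj]=\sum_i\omega_i[ijj]$ and $[jjj]=\sum_i\omega_i[ijjj]$. This gives

$$E\sum_i[ijj]=E[jj]+E\sum_i(2[iijj]+[ijij])+O_\prec(h^4),$$

$$E\sum_i[ijjj]=E[jjj]+O_\prec(h^4).$$

Substitution in (A·8) shows that, for general weights,

$$F=4E\sum_{i,j}\nu_j[iij]-4E\sum_j\nu_j[jj]+O_\prec(nh^3).\tag{A·9}$$

When $\nu_j\equiv1$, we may interchange $i$ and $j$. The terms $[jj]$ then cancel, leaving

$$F=7E\sum_j[jjj]-4E\sum_{i,j}[iijj]-2E\sum_{i,j}[ijij]+O_\prec(nh^4).\tag{A·10}$$

Next we replace $R$ by $I$. With $G_{ij}^0=U_iU_j^{\mathrm T}$, regularity gives

$$\|G_{ij}-G_{ij}^0\|\prec h^{3/2},\qquad\sum_{i,j}\|G_{ij}-G_{ij}^0\|_F^2\prec ph,\qquad\sum_{i,j}(\|G_{ij}\|_F^2+\|G_{ij}^0\|_F^2)\prec p.$$

Replace one block at a time and use the Cauchy–Schwarz inequality. The resulting change is $O_\prec(nh^{5/2})$ in (A·9) and $O_\prec(nh^{7/2})$ in (A·10). In the double sums, the terms with $i=j$ contribute $O(nh^3)$ and $O(nh^4)$, respectively. It remains to evaluate the other terms with $R=I$.

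Put $\Gamma=E\{|b_K(Z)|^2b_K(Z)b_K^{\mathrm T}(Z)\}$, so that $\|\Gamma\|\leqslant Cp$ and $\mathrm{tr}\,\Gamma=m_2(K)$. By (A·2), $E|b_{ia}^{\mathrm T}b_{ic}|\leqslant Cp^{1/2}$ for $a\ne c$. Hence $E(A_i^2)-n_iw_i^2\Gamma$ has trace norm $O(p^{3/2}/n^2)$. Using independence between subjects and (A·1), we find that the leading terms of (A·9) equal

$$4m_2(K)\sum_i(\bar\nu-\nu_i)n_iw_i^2=-4v_nm_2(K)/N,$$

up to $O(p^{3/2}/n+nh^3)$. As $p^{3/2}/n\leqslant n^{1/2}h$, the first assertion follows.

For equal weights, the same bounds give

$$\sum_jE\,\mathrm{tr}(A_j^3)=N^{-2}E\{\pi_K^3(Z,Z)\}+O(h^2p^{1/2}),$$

$$\sum_{i\ne j}E\,\mathrm{tr}(A_i^2A_j^2)=N^{-2}\mathrm{tr}(\Gamma^2)+O(h^2p^{1/2}).$$

Here $\mathrm{tr}(\Gamma^2)$ is the second expectation in $m_3(K)$. Finally, for $i\ne j$,

$$\mathrm{tr}(A_iA_jA_iA_j)=N^{-4}\sum_{a,a',c,c'}g_{ac}g_{a'c}g_{a'c'}g_{ac'},\qquad g_{ac}=b_{ia}^{\mathrm T}b_{jc}.$$

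Conditional independence of the visits gives $E(g_{ac}^2g_{ac'}^2)\leqslant Cp^2$ for $c\ne c'$, and likewise with the subjects interchanged. By the Cauchy–Schwarz inequality, the terms with $a\ne a'$ or $c\ne c'$ contribute $O(h^2)$ after summation over $i,j$. The other terms contribute $N^{-2}E\{\pi_K^4(Z,Z')\}+O(h^3)$. This proves the second assertion.

Theorem 1 follows from Lemmas A1–A3 and the initial reduction. □

Theorems 2 and 3 need the limiting behaviour of $Q$.

**Lemma A4.** (a) *Let $J_1,\ldots,J_m\leqslant L_n$ tend to infinity, with $m$ fixed and $J_r/J_{r+1}\to0$. Then the variables*

$$Q(J_r)\big/[\sigma^2\bar\nu\{8(k+1)J_r\}^{1/2}]$$

*converge jointly to independent standard normal variables.*

(b) *Let the spaces be nested, and let $\ell\leqslant L_n$ be integers tending to infinity. Set $Q(J)=0$ for $J<J_0$ and interpolate linearly. Then*

$$W_n(x)=Q(x\ell)\big/[\sigma^2\bar\nu\{8(k+1)\ell\}^{1/2}]$$

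*converges weakly to $W$ in $C[0,1]$. On an event of overwhelming probability, for all $m\leqslant L_n$ and $x>0$,*

$$\mathrm{pr}\Big\{\max_{J\leqslant m}|Q(J)|\geqslant x\ \Big|\ \mathcal X,\omega\Big\}\leqslant Cm^2/x^4 .\tag{A·11}$$

*Proof.* Take two candidates with dimensions $p,p'\to\infty$, and put $C_i=U_i^{\mathrm T}V_iU_i'$. The covariance of $Q(K)$ and $Q(K')$ given $(\mathcal X,\omega)$ is

$$2\Big\|\sum_i\omega_i^2C_i\Big\|_F^2-2\sum_i\omega_i^4\|C_i\|_F^2 .$$

The $C_i$ are independent and $\|C_i\|_F^2\leqslant Cpp'/n^2$. Hence both the second sum and $\|\sum\omega_i^2(C_i-EC_i)\|_F^2$ are $O_p(pp'/n)$.

Let $\Delta=E\{b_K(Z)b_{K'}^{\mathrm T}(Z)\}$. Testing against matrices of unit Frobenius norm and using (A·2) gives

$$\|EC_i-\sigma^2\nu_in_iw_i\Delta\|_F\leqslant C/n.$$

Also $\|\Delta\|_F^2\leqslant\min(p,p')$, with equality for nested models. By (A·5), the conditional covariance is therefore

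$$8\sigma^4\bar\nu^2\|\Delta\|_F^2+o_p\{(pp')^{1/2}\}.$$

This gives the covariances required in (a) and (b).

A fixed linear combination of the normalised variables has the form $e^{\mathrm T}Me$, where $M$ is symmetric with zero diagonal blocks. By (A·6), $\|M\|_F=O_p(1)$ and $\|M\|=o_p(1)$. Theorem 2.1 of de Jong (1987) states that such a degenerate sum over pairs, once standardised, is asymptotically normal if two conditions hold: the largest variance contribution of one index vanishes, and the fourth moment tends to three.

We check these conditionally on $(\mathcal X,\omega)$. The first follows from $\sum_j\|M_{ij}\|_F^2\leqslant C\|M\|^2$. In the fourth cumulant, terms involving two or three subjects are bounded in total by $C\sum_i(\sum_j\|M_{ij}\|_F^2)^2$. Up to terms of that size, the four-cycles sum to a constant multiple of $\mathrm{tr}\{(MV)^4\}$, where $V=\mathrm{diag}(V_i)$. Both quantities are at most $C\|M\|^2\|M\|_F^2=o_p(1)$. This proves (a) and the finite-dimensional convergence in (b).

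For nested spaces, the argument for (A·6), applied to the additional basis functions, gives $\|M_{J'}-M_J\|_F^2\leqslant C|J'-J|$. By (A·4), $Q(J')-Q(J)$ has conditional fourth moment at most $C|J'-J|^2$. This bound on increments implies (A·11) and tightness (Billingsley, 1968, Theorems 12.2 and 12.3). □

*Proof of Theorem* 2. Put $\alpha_0=\min(\lambda,4/5)$ in case (a) and $\alpha_0=\min(\lambda,2/3)$ in case (b). Fix

$$2/(4s+1)<\alpha<\alpha_1<\cdots<\alpha_m<\alpha_0,$$

and let $J_r=\lfloor n^{\alpha_r}\rfloor$. Theorem 1 and (3·1) give $\Psi(J_r)=-Q(J_r)+o_p(J_r^{1/2})$. By Lemma A4(a), at least one normalised $Q(J_r)$ exceeds one with limiting probability $1-\Phi(1)^m$, where $\Phi$ is the normal distribution function. Since $m$ is arbitrary,

$$\mathrm{pr}\Big\{\min_K\Psi(K)\leqslant-n^{\alpha/2}\Big\}\to1 .\tag{A·12}$$

For $0<\alpha'<\alpha$, Theorem 1 and $B\geqslant0$ give $\Psi(K)\geqslant-O_\prec(n^{\alpha'/2})$ whenever $p\leqslant n^{\alpha'}$. Thus $|\hat K^*|>n^{\alpha'}$ with probability tending to one, for every $\alpha'<\alpha_0$.

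We always have $|\hat K^*|\leqslant(k+1)L_n$. In case (a), when $p\geqslant n^{4/5+\eta}$, the cubic term in (3·4) dominates both $Q$ and the remainder. All such candidates have $\Psi(K)>0$ with overwhelming probability, so (A·12) excludes them. This proves (a), and also (b) when $\lambda\leqslant2/3$.

In case (b) with $\lambda>2/3$, (3·3) gives, uniformly in $K$,

$$\Psi(K)=B(K)-4\sigma^2v_nm_2(K)/N+o_p(L_n^2/n).$$

Moreover $B(L_n)=o_p(L_n^2/n)$. Comparing $\hat K^*$ with the common dimension $L_n$ yields $m_2(\hat K^*)\geqslant m_2(L_n)-o_p(L_n^2)$. By (3·1), $|\hat K^*|$ is of exact order $L_n$.

For nested spaces, $\pi_{L_n}(z,z)\geqslant\pi_K(z,z)$, and therefore

$$m_2(L_n)-m_2(K)\geqslant E[\{\pi_{L_n}(Z,Z)-\pi_K(Z,Z)\}^2]\geqslant\{(k+1)L_n-|K|\}^2 .$$

The last assertion follows. □

*Proof of Theorem* 3. In (a), Theorem 1 gives $\Psi(J)=B(J)-Q(J)+o_p(L_n^{1/2})$ uniformly. For every $\epsilon>0$, $B(J)=o_p(L_n^{1/2})$ uniformly over $J\geqslant\epsilon L_n$. Take $\ell=L_n$ in Lemma A4(b). Since $B\geqslant0$,

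$$W_n(\hat J^*/L_n)\geqslant\max_{\epsilon\leqslant x\leqslant1}W_n(x)-o_p(1).$$

By tightness, the same holds with $\epsilon=0$.

Tight near-maximisers of processes that converge uniformly on compact sets converge to the maximiser of a continuous limit, provided that it is unique (van der Vaart & Wellner, 1996, Theorem 3.2.2). The maximiser of $W$ on $[0,1]$ is almost surely unique and has Lévy's arcsine distribution. This proves (a).

For (b), put $\ell=N^{4/5}$. By Theorem 1 and Lemma A4(b), the process $(\Psi-B)/(\sigma^2\ell^{1/2})$, evaluated at $J=x\ell$, converges on compact intervals to

$$\kappa x^3-\{8(k+1)\}^{1/2}W(x).$$

Again $B$ is nonnegative, and it is negligible away from $x=0$.

To prove tightness of $\hat J^*/\ell$, note that (3·4) gives

$$\Psi(J)\geqslant2cJ^3/N^2-Q(J)\qquad(J\geqslant\ell)$$

for some $c>0$, with overwhelming probability. Fix $x\geqslant1$ and apply (A·11) on the intervals $[2^rx\ell,2^{r+1}x\ell]$, $r\geqslant0$. The probability that $Q(J)>cJ^3/N^2$ for some $J\geqslant x\ell$ is then at most $Cx^{-10}+o(1)$. Outside this event, all these $J$ have $\Psi(J)\geqslant cx^3\ell^{1/2}$, whereas $\Psi(\lfloor\ell\rfloor)=O_p(\ell^{1/2})$. Tightness follows.

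The limit is a continuous Gaussian process with nondegenerate increments that tends to infinity. Its minimiser therefore exists and is almost surely unique (Kim & Pollard, 1990, Lemma 2.6). The argument used in (a), followed by Brownian scaling, gives the stated limit. □

*Proof of Theorem* 4. Let $\tilde g$ attain $d_K$. Let $d_i$ now have the entries $\nu_i^{1/2}X_i^{\mathrm T}(t_{ia})(\beta-\tilde g)(t_{ia})$. Comparing $\tilde g_l$ with the uniform approximant in Assumption 3 gives

$$\|\beta_l-\tilde g_l\|_\infty\leqslant CK_l^{1/2}(K_l^{-s}+d_K).$$

Thus $|d_i|^2\leqslant C(1+hu_K)$. Also $E|d_i|^2=Nn_iw_id_K^2$, and $E(U_i^{\mathrm T}d_i)=0$ by orthogonality. Bernstein's inequality, applied given $\omega$, together with (A·4) and (A·5), gives

$$\sum_i\omega_i|d_i|^2=Nd_K^2+O_\prec(\epsilon_K),\qquad|d|^2\prec u_K,$$

$$\sum_i\omega_ie_i^{\mathrm T}d_i\prec u_K^{1/2},\qquad|S_d|\prec(hu_K)^{1/2},$$

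where $S_d=\sum_i\omega_iU_i^{\mathrm T}d_i$.

By (A·2), $E|\xi_i|^2=\sigma^2\nu_in_iw_ip+O(p^{1/2}/n)$. The $|\xi_i|^2$ are independent with $L_q$ norms $O(h)$. Hence, for $c_i\prec1$ independent of the data,

$$\sum_ic_i|\xi_i|^2=\sigma^2p\sum_ic_in_iw_i\nu_i+O_\prec(p^{1/2}).\tag{A·13}$$

In particular, $|S|^2=2\sigma^2\bar\nu p+O_\prec(p^{1/2})$.

The residuals of the bootstrap fit are now $r_i=e_i+d_i-U_iR(S+S_d)$. The preceding bounds and regularity give $|r-e|^2\prec u_K$ and

$$\sum_i\omega_i(|r_i|^2-|e_i|^2)=Nd_K^2-2\sigma^2\bar\nu p+O_\prec(\epsilon_K),\tag{A·14}$$

$$N\|\hat\beta_K(\cdot\,;\omega)-\beta\|^2=Nd_K^2+|R(S+S_d)|^2=Nd_K^2+2\sigma^2\bar\nu p+O_\prec(\epsilon_K).\tag{A·15}$$

Removing $c_i=1+\theta(\omega_i-1)$ copies replaces $r_i$ by $(I-c_iG_{ii})^{-1}r_i$. This adds to (A·14) the amount

$$2\sum_i\omega_ic_ir_i^{\mathrm T}G_{ii}r_i+O_\prec(nh^2).$$

Replacing $r$ by $e$ costs $O_\prec\{h(nu_K)^{1/2}\}$, and replacing $R$ by $I$ costs $O_\prec(nh^{3/2})$. All three errors are $O_\prec(h^{1/2}u_K)$. By (A·5) and (A·13), the addition is therefore $2(1+\theta)\sigma^2\bar\nu p+O_\prec(\epsilon_K)$. This proves the expansion of $\Psi_\theta$.

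The same calculation applies with $\omega_i\equiv1$. The factor 2 in (A·14) and (A·15) becomes 1, and the addition is $2\sigma^2\bar\nu p+O_\prec(\epsilon_K)$. This proves the expansion of $\Psi^\circ$.

If $\min_Ku_K\geqslant n^\eta$, the remainders are uniformly $o_p(u_K)$, which gives the optimality assertions. Finally, suppose that $d_J^2\sim cJ^{-2r}$. Then $r\geqslant s$, so dimensions of order $n^{1/(2r+1)}$ lie inside the search range. The lower bound on $u_J$ ensures that every $d_J$ is positive. Any sequence that minimises $Nd_J^2+2\theta\sigma^2\bar\nu(k+1)J$ up to a factor $1+o(1)$ is therefore asymptotic to

$$[rcN/\{\theta\sigma^2\bar\nu(k+1)\}]^{1/(2r+1)}.$$

The original score corresponds to $\theta=1/2$, and the ratio follows. □

*Proof of Corollary* 1. By (A·12), $\Psi(\hat K^*)\leqslant0$ with probability tending to one. Since $|\hat K^*|$ exceeds a positive power of $n$, Theorem 4 with $\theta=0$ gives $Nd_{\hat K^*}^2=o_p(|\hat K^*|)$. Then (A·15) gives the first formula with $\beta$ in place of $\hat\beta$.

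Comparing $\Psi^\circ(\hat K)$ with its value at the common dimension $\lceil n^{1/(2s+1)}\rceil$ shows that, with overwhelming probability,

$$u_{\hat K}\leqslant Cn^{1/(2s+1)}.\tag{A·16}$$

The original-sample version of (A·15) gives the second formula. By Theorem 2, this error is $o_p(|\hat K^*|/N)$, so the triangle inequality completes the proof. □

*Proof of Corollary* 2. The pseudo-responses differ from the responses by an element of $\mathbb V_{\hat J}$. The two bootstrap scores therefore agree for $J\geqslant\hat J$.

For $J<\hat J$, the score of the pseudo-responses is at least their residual sum of squares at $J$, and hence at least that at $\hat J$. The latter is the same for responses and pseudo-responses. By (A·14) and (A·16), the centred and scaled score at such $J$ is at least $-O_\prec(n^{1/(2s+1)})$. Choose $\alpha>2/(2s+1)$ in (A·12). With probability tending to one, the two scores then have the same minimisers, so the selected dimension is $\hat J^*=n^{\alpha_0+o_p(1)}$.

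At this dimension, $N(\mathrm{RSS}_0^*-\mathrm{RSS}_1^*)$ is the squared weighted norm of a projection of the scaled pseudo-responses. The projection annihilates the original null fit. The original residual vector differs from $e$ by a vector with squared weighted norm $O_\prec(n^{1/(2s+1)})=o_p(\hat J^*)$.

The relation $S^{\mathrm T}RS=2\sigma^2p+O_\prec(p^{1/2}+h^{1/2}p)$ follows from (A·13) and uses no approximation property. It therefore also holds for the null space, whose dimension is $J+k$. Subtraction gives

$$N(\mathrm{RSS}_0^*-\mathrm{RSS}_1^*)=\{2k+o_p(1)\}\sigma^2\hat J^* .$$

In the observed statistic, the noise contributes $O_\prec(\hat J)$ to $N(\mathrm{RSS}_0-\mathrm{RSS}_1)$. For the signal, replace $\tilde g_1,\ldots,\tilde g_k$ by the constants nearest to $\beta_1,\ldots,\beta_k$. The result lies in the null space and is within $C(d_{\hat J}+\delta_n)$ of $\tilde g$. Since $|d|^2\prec u_{\hat J}$ and $\|\bar A\|\prec1$,

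$$N(\mathrm{RSS}_0-\mathrm{RSS}_1)\prec n^{1/(2s+1)}+n\delta_n^2 .$$

This is $o_p(\hat J^*)$. By (A·14) and its original-sample version, both denominators tend to $\sigma^2$ in probability. Hence $\mathrm{pr}(T_n^*\geqslant T_n)\to1$, and Markov's inequality gives the conditional statement. □
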